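# The Sample Complexity of Hyperbolic Representation Learning at Unbounded Radius: A Noisy Tree Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many distance comparisons are needed to learn a hyperbolic representation of $N$ objects. Existing dimension-free generalization bounds grow with the radius $R$ of the embedding, either exponentially or polynomially. We show that no such growth is necessary. The analysis rests on an exact representation. Up to additive noise with a universal marginal law, every hyperbolic distance matrix is the entrywise logarithm of a rank-two matrix, and it is also a tree metric with vertex offsets. We derive three consequences. First, $m$ comparisons give uniform convergence at rate $\sqrt{N/m}$ over all radii and dimensions, with no logarithmic factor. At margin $\gamma$ in dimension $n$, the number of triplets that can be shattered is $\Theta(N\min\{n,N,1+\tanh^2R/\gamma^2\})$. Second, unconstrained maximum likelihood attains the dimension-free minimax rate, whereas the Euclidean model can require $\Omega(N^2)$ samples. Third, convex programs learn hyperbolic link predictors and nearest-prototype classifiers from a number of samples that depends on neither radius nor dimension.

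## 1 Introduction

Representation learning places objects in a geometric space so that distances explain observed relations, such as links in a network or judgments that $i$ is closer to $j$ than to $k$. The representation is useful only if it also predicts relations that were not observed. In Euclidean space, achieving this from few observations requires control of either the dimension or the scale of the embedding [1, 2]. With neither, order $N^2$ comparisons are needed for $N$ objects.

**Hyperbolic representation learning** is attractive because of what happens at large scale. Trees embed with low distortion once their edges are long enough [3, 4], so the radius grows with the depth of the hierarchy. The standard hyperbolic network model has radius of order $\log N$ [5].

Existing generalization theory is weakest in this regime. Suzuki et al. [6, 7] proved bounds that are exponential in the radius. For ordinal embedding, their bound has the form $e^{O(R)}\sqrt{N\log N/m}$. They interpreted the exponential factor as the price of exponential volume growth, and a later analysis reduced the radius dependence to a polynomial [8]. These results leave open whether negative curvature has any statistical cost.

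We therefore ask: *must the sample complexity of a hyperbolic representation grow with its radius or its dimension, and what is its exact order?*

A hyperbolic distance is the sum of two Busemann terms, one for each endpoint, and the logarithm of an $\ell_1$ distance. Random projections and random cuts estimate an $\ell_1$ distance up to multiplicative noise with a fixed law. The logarithm turns this into additive noise of constant size, whatever the radius and dimension. Smoothed hyperbolic comparisons are consequently averages of comparisons in a model with $O(N)$ parameters.

**Contributions.** To our knowledge, these are the first generalization bounds for hyperbolic embeddings that are free of both radius and dimension.

- We represent hyperbolic distances exactly by noisy rank-two matrices and noisy trees (Theorem 5.3).
- We prove an optimal $\sqrt{N/m}$ Rademacher bound, and we determine the margin dimension up to absolute constants in all four parameters (Theorems 6.1 and 6.3).
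- We show that unregularized maximum likelihood is minimax optimal. We also estimate the link probabilities of sparse networks at any diverging average degree (Theorem 6.5).
- We show that Euclidean inner products simulate hyperbolic link predictors with an $O(\log^2N)$ loss in margin. We give convex learners for links and for prototypes (Theorems 6.6 and 6.7).

## 2 Related Work

For **generalization of embeddings**, the closest results are [6–8], which we discuss further in Appendix A. Alon et al. [2] bound the sample complexity of contrastive learning by counting polynomial sign patterns. They use random projection for multiplicatively separated Euclidean triplets, and they obtain $O(N\log N)$ for tree metrics. Work on **hyperbolic margins** [9–11] concerns the distance to a separating hyperplane or horosphere. Our margin is a difference of distances, which is the quantity passed to triplet and softmax losses.

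For **hyperbolic dimension reduction**, Benjamini and Makarychev [12] introduced random projection in the half-space model, and Deng et al. [13] use it for hashing. Projection followed by sign counting is another route to margin bounds, and Theorem 6.7 takes that route. Our results for general losses and likelihoods use the exact noise law instead. Krauthgamer and Lee [14] exploit tree-like structure in hyperbolic spaces under a local doubling assumption, which we do not need.

Our **tools** include Cauchy projections [15], Mondrian cuts [16], and the projection argument of Arriaga and Vempala [17]. Bounding a matrix class by a convex hull of sign patterns follows Srebro and Shraibman [18]. The likelihood arguments follow [19, 20].

## 3 Hyperbolic Space

We use the half-space model $\mathbb H^n=\{x\in\mathbb R^n:z(x)>0\}$, where $z(x)$ is the last coordinate. Let $\bar x$ be the reflection of $x$ in $\{z=0\}$. The distance $d=d(x,y)$ satisfies

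$$\sinh\frac d2=\frac{|x-y|}{2\sqrt{z(x)z(y)}},\qquad \cosh\frac d2=\frac{|x-\bar y|}{2\sqrt{z(x)z(y)}}.\tag{1}$$

The *Busemann function* of the ideal point at infinity is $b(x)=-\log z(x)$. Adding the identities in (1) gives

$$d(x,y)=b(x)+b(y)+2\log\frac{|x-y|+|x-\bar y|}{2}.\tag{2}$$

Fix a base point, and let $[R,u]$ be the point at distance $R$ from it in the unit direction $u$. The law of cosines reads

$$\cosh d([R,u],[R,u'])=\cosh^2R-\sinh^2R\,\langle u,u'\rangle.\tag{3}$$

**Conventions.** The curvature is $-1$ unless stated otherwise. Curvature $-1/\lambda^2$ multiplies all distances by $\lambda$. The letter $K$ denotes a positive absolute constant that may change between occurrences, and $\asymp$ means equality up to such constants. We write $\sigma(t)=1/(1+e^{-t})$.

## 4 Learning from Distance Comparisons

### 4.1 Comparison Setup

A representation $x_1,\dots,x_N$ determines an array $D_{ij}=d(x_i,x_j)$. A *query* is a tuple $q=(i,j,k,l)\in[N]^4$, and its *relative margin* is

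$$f_q(D)=D_{kl}-D_{ij}.$$

*Triplets* are the queries with $k=i$. *Link queries* have margin $t-D_{ij}$ for a learned threshold $t\ge0$. They are included by adding two auxiliary objects at distance $t$. For a list of queries $q_1,\dots,q_m$, we abbreviate $f_s=f_{q_s}$.

### 4.2 Losses

**Definition 4.1.** For $\phi:\mathbb R\to\mathbb R$, let

$$\|\phi\|_*=\sum_{k\in\mathbb Z}\operatorname{Lip}\big(\phi|_{[k,k+1]}\big).$$

**(A1)** *The loss $\ell$ satisfies $\|\ell\|_*<\infty$.*

The ramp that falls from $1$ to $0$ on $[0,\gamma]$ has $\|\ell\|_*\le1+1/\gamma$. Hinge and logistic losses clipped at height $B\ge1$ have $\|\ell\|_*\le KB$.

## 5 Busemann Arrays and Their Noisy Representations

### 5.1 Busemann Arrays

The following definition isolates the structure of (2).

**Definition 5.1.** An $N\times N$ array $D$ is a *Busemann array* if

$$D_{ij}=a_i+b_j+2\log\|U_i-V_j\|_1$$

for real numbers $a_i,b_j$ and vectors $U_i,V_j$ of any finite dimension, with $U_i\ne V_j$ for all $i,j$. We denote the set of these arrays by $\mathcal D_N$.

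**Lemma 5.2 (Examples).** *The class $\mathcal D_N$ contains:*

*(a) the distance matrix of any $N$ points in a hyperbolic space of any dimension and any constant curvature at most $-1$;*

*(b) the array $2\log\sinh(R+d(x_i,x_j)/2)$, for any $R>0$ and $x_i\in\mathbb H^n$;*

*(c) the distance matrix of any $N$ points in a weighted tree.*

*Proof sketch.* Finite Euclidean metrics embed in $\ell_1$, and so do powers $\rho^\lambda$ of $\ell_1$ metrics for $0<\lambda\le1$. Combining these facts with (1) and (2) gives (a) and (b). Trees admit an explicit construction. The full proof is in Appendix B.1. ∎

### 5.2 Exact Representations

**Theorem 5.3 (Noisy rank two and noisy trees).** *Let $D\in\mathcal D_N$.*

*(a) There are random vectors $A_i,B_j\in\mathbb R^2$ such that, for every $i,j$,*

$$2\log|\langle A_i,B_j\rangle|\ \overset{\rm law}{=}\ D_{ij}+Z,$$

*where $Z$ is twice the logarithm of the absolute value of a standard Cauchy variable.*

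*(b) There are a random weighted tree $T$ with at most $4N$ nodes, nodes $u_i,v_j$ of $T$, and random offsets $r_i,r'_j$ such that, for every $i,j$ and $t$,*

$$\Pr\big[d_T(u_i,v_j)+r_i+r'_j\le t\big]=\exp\big(-e^{(D_{ij}-t)/2}\big).$$

In (b), the offset tree distance is $D_{ij}$ plus twice a standard Gumbel variable. The noise is dependent across entries, but we will need only its marginal law.

*Proof sketch.* For (a), project the $\ell_1$ vectors onto one Cauchy direction. For (b), split them by coordinate cuts that arrive as a Poisson process, and use the logarithm of time as depth. The full proof is in Appendix B.2. ∎

## 6 Generalization and Estimation

### 6.1 Uniform Convergence

**Theorem 6.1 (Rademacher bound).** *Let $q_1,\dots,q_m$ be arbitrary queries, let $\|\phi_s\|_*<\infty$ for each $s$, and let $\epsilon_s$ be independent uniform signs. Then*

$$\mathbb E\sup_{D\in\mathcal D_N}\sum_{s=1}^m\epsilon_s\phi_s(f_s(D))\le K\Big(N\sum_{s=1}^m\|\phi_s\|_*^2\Big)^{1/2}.$$

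*Proof sketch.* Use independent copies of Theorem 5.3(a) for the two sides of a comparison. The probability that the noisy margin exceeds a threshold is then a fixed increasing function of the true margin. Contraction replaces $\phi_s$ by a mixture of these functions. The noisy comparisons are quartic inequalities in $8N$ variables, so they have VC dimension $O(N)$. The full proof is in Appendix C.2. ∎

**Corollary 6.2 (Generalization).** *Assume (A1), and let $(q_s,y_s)$, with $y_s\in\{\pm1\}$, be i.i.d. from any distribution. With probability at least $1-\delta$, every $D\in\mathcal D_N$ satisfies*

$$\Big|\mathbb E\,\ell(yf_q(D))-\frac1m\sum_s\ell(y_sf_s(D))\Big|\le K\|\ell\|_*\sqrt{\frac{N+\log(1/\delta)}m}.$$

*Proof.* Symmetrize, and apply Theorem 6.1 with $\phi_s(t)=\ell(y_st)$ and with its negative. The oscillation of $\ell$ is at most $\|\ell\|_*$, so the bounded differences inequality finishes the proof. ∎

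In particular, the test error is at most the fraction of training comparisons with margin below $\gamma$, plus $K(1+1/\gamma)\sqrt{(N+\log(1/\delta))/m}$. By Lemma 5.2, the radius, the dimension and any curvature at most $-1$ may all be chosen after seeing the data.

### 6.2 The Exact Margin Dimension

A set of triplets is *$\gamma$-shattered* if, for every choice of signs $y_s$, some representation satisfies $y_sf_s\ge\gamma$ for all $s$. Let $V_{\mathbb H}$ be the largest size of such a set when the $N$ points lie in a closed ball of radius $R$ in $\mathbb H^n$. Define $V_{\mathbb R}$ in the same way for $\mathbb R^n$.

**Theorem 6.3 (Margin dimension).** *For $N\ge4$, $n\ge2$, $R\in(0,\infty]$ and real $0<\gamma\le2R$,*

$$V_{\mathbb H}\asymp N\min\Big\{n,\ N,\ 1+\frac{\tanh^2R}{\gamma^2}\Big\},\qquad V_{\mathbb R}\ge\frac NK\min\Big\{n,\ N,\ 1+\frac{R^2}{\gamma^2}\Big\}.$$

*Proof sketch.* The margin-dependent upper bound follows from Theorem 6.1 and Lemma 5.2(b). For the lower bounds, place $2k$ objects along the coordinate axes. Every other object can then choose a vertex of a $k$-dimensional cube. The full proof is in Appendix C.3. ∎

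Comparisons with margin $\gamma$ form a partial concept class of VC dimension $V_{\mathbb H}$. Such a class has optimal realizable sample complexity $\Theta((V_{\mathbb H}+\log(1/\delta))/\varepsilon)$ for small $\varepsilon$ and $\delta$ [21, 22]. At equal radius, dimension and margin, hyperbolic space therefore needs at most a constant factor more samples than Euclidean space. At large radius it can need fewer by a factor of order $N$.

Tree metrics can be rescaled to make any strict comparisons have margin one. Theorem 6.1 thus also shows that they shatter only $O(N)$ triplets, which removes the logarithm in [2]. Gromov hyperbolicity alone does not give a linear bound.

**Proposition 6.4 (Gromov hyperbolicity does not suffice).** *Fix $\gamma,\delta_0>0$, and let $g=\lceil2^{1+\gamma/\delta_0}\rceil$. As $N\to\infty$, the $\delta_0$-hyperbolic metrics on $N$ points $\gamma$-shatter $\Omega(N^{1+1/g})$ triplets.*

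The proof is in Appendix C.4.

### 6.3 Likelihood without Regularization

**(A2)** *The queries are fixed, $\beta>0$ is known, and $D^*$ belongs to a model $\mathcal M\subseteq\mathcal D_N$. The responses $y_s\in\{0,1\}$ are independent with means $p_s(D^*)$, where $p_s(D)=\sigma(\beta f_s(D))$.*

Let $h^2(p,p')=1-\sqrt{pp'}-\sqrt{(1-p)(1-p')}$ be the squared Hellinger distance. Define

$$H(D)=\sum_sh^2\big(p_s(D),p_s(D^*)\big),\qquad v=\sum_s\operatorname{Var}(y_s)\le\frac m4.$$

The likelihood need not attain its supremum, so we allow approximate maximizers.

**Theorem 6.5 (Minimax estimation).** *Assume (A2).*

*(a) **Maximum likelihood.** If the log-likelihood of $\hat D\in\mathcal M$ is within $\eta$ of its supremum over $\mathcal M$, then*

$$\mathbb EH(\hat D)\le K(1+\beta)\sqrt{Nv}\,\log\frac{4m}v+4\eta\le K(1+\beta)\sqrt{Nm}+4\eta.$$

*(b) **Sparse data.** The $\rho$-estimator of [20], computed to tolerance $\eta$, satisfies $\mathbb EH(\hat D)\le K(1+\beta)\sqrt{Nv}+2\eta$.*

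*(c) **Lower bounds.** Let $\beta=1$, $N\ge4$ and $k_0=\lfloor\min\{n,N/4\}\rfloor$. If $N\le m\le Nk_0^2$, there are $m$ triplets on which every estimator has worst-case risk $\mathbb EH\ge\sqrt{Nm}/K$ over a unit ball of $\mathbb H^n$. For distances in all of $\mathbb R^n$ and $m\le Nk_0/2$, the corresponding lower bound is $m/K$.*

*Proof sketch.* Compare the truth with its average with a candidate, which bounds the log-likelihood ratio from below. The centered ratio is a multiplier process controlled by Theorem 6.1. A bounded test statistic removes the logarithm, and Assouad's argument gives (c). The full proof is in Appendix C.5. ∎

Consider a fully observed network with link probabilities $\sigma(\beta(t-d(x_i,x_j)))$, as in [5], and expected average degree $\bar k$. Then $v\le N\bar k/2$. Taking $\eta$ small in (b) gives Hellinger error $O((1+\beta)/\sqrt{\bar k})$ per expected edge, with no assumption on the latent positions or their dimension.

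### 6.4 Convex Learners

Throughout this subsection, $\gamma_1=\min\{\gamma,1\}$. The *max-norm* $\|M\|_{\max}$ is the least value of $\max_i|p_i|\max_j|p'_j|$ over factorizations $M_{ij}=\langle p_i,p'_j\rangle$.

**Theorem 6.6 (Linear simulation of links).** *For every $D\in\mathcal D_N$ and $t\in\mathbb R$, the matrix $M_{ij}=\exp(-e^{(D_{ij}-t)/2})$ has $\|M\|_{\max}\le K\log^2(2N)$. Consequently:*

*(a) There are vectors $p_i,p'_j$ in a Euclidean unit ball such that*

$$\operatorname{sign}(t-D_{ij})\langle p_i,p'_j\rangle\ge\frac{\gamma_1}{K\log^2(2N)}\quad\text{whenever }|t-D_{ij}|\ge\gamma.$$

*(b) Given $m$ i.i.d. labeled pairs $(i,j,y)$ with $y\in\{\pm1\}$, a semidefinite program returns a predictor whose error, with probability at least $1-\delta$, is at most*

$$\frac K{\gamma_1}\left(\inf_{D\in\mathcal D_N,\,t}\Pr[y(t-D_{ij})<\gamma]+\log^2(2N)\sqrt{\frac{N+\log(1/\delta)}m}\right).$$

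*Proof sketch.* By Theorem 5.3(b), $M$ is an average of threshold matrices of trees. A centroid decomposition splits each of them into $O(\log N)$ pieces of max-norm $O(\log N)$. The full proof is in Appendix C.6. ∎

We finally consider multiclass classification, where inputs are arbitrary points of $\mathbb H^n$ and only the $C\ge2$ prototypes are learned.

**(A3)** *There are $w_1,\dots,w_C\in\mathbb H^n$ such that, almost surely, the example $(x,y)$ satisfies $d(x,w_c)\ge d(x,w_y)+\gamma$ for all $c\ne y$.*

In (1), the factor $z(x)$ is common to all classes and cancels from comparisons. Li et al. [23] use the analogous cancellation of the radial term at large radius. Here the cancellation leaves quadratic scores $Q_c(x)=a_c|x|^2-2\langle p_c,x\rangle+r_c$. Given $m$ i.i.d. examples, consider the second-order cone constraints

$$a_c,r_c\ge0,\qquad |p_c|^2\le a_cr_c,\qquad Q_c(x_s)\ge e^{\gamma_1}Q_{y_s}(x_s)+1\quad(c\ne y_s).\tag{4}$$

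**Theorem 6.7 (Prototypes).** *Under (A3), the system (4) is almost surely feasible. With probability at least $1-\delta$, every solution gives a classifier $\arg\min_cQ_c$ with error at most*

$$K\,\frac{C\gamma_1^{-2}\log^2(Cm)+\log(1/\delta)}m.$$

*For $C\ge4$ and small $\varepsilon$, every learner needs $\Omega(C\min\{n,\gamma_1^{-2}\}/\varepsilon)$ examples in the worst case to reach error $\varepsilon$.*

*Proof sketch.* Each $Q_c$ is a squared Euclidean norm, so a random projection preserves it multiplicatively. A ghost sample argument then counts classifiers in the projected space. The full proof is in Appendix C.7. ∎

## 7 Conclusions

When margins are measured in hyperbolic distance, exponential volume growth carries no statistical penalty. The radius enters the margin dimension only through $\tanh R$, and maximum likelihood needs neither a radius constraint nor a dimension constraint. Both facts follow from representing hyperbolic distances, with constant additive noise, by a model with $O(N)$ parameters.

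## Appendix A. Discussion and Limitations

**Units of the margin.** The exponential bounds in [6, 7] work with the Lorentz Gram matrix $(\cosh D_{ij})$. In a ball of radius $R$, a unit margin in $\cosh d$ guarantees a margin of only $1/\sinh2R$ in $d$. For large $R$, Theorem 6.3 bounds the margin dimension in those units by $O(N\sinh^4R)$. The construction in Appendix C.3 attains this order when $n$ and $N$ are large enough. The exponential factor is therefore real in those units, and it disappears for losses of the distance itself, such as those in [4, 5].

**Unbounded losses.** An $L$-Lipschitz loss on a ball of radius $R\ge1$ can be made constant outside $[-2R,2R]$, which gives $\|\ell\|_*\le6LR$. This special case of Corollary 6.2 also follows from the negative type of hyperbolic space [24] together with [18]. That route retains the factor $R$.

**Limitations.** We do not give an efficient algorithm for fitting triplets or for computing the estimators of Theorem 6.5. The learners of Section 6.4 are improper and lose logarithmic factors. Their numerical precision requirements can still depend on the radius. Riemannian products of hyperbolic spaces are not covered.

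## Appendix B. Proofs of Section 5

### B.1 Proof of Lemma 5.2

Call a semimetric on a finite set an $\ell_1$ metric if it is realized in some $(\mathbb R^k,\|\cdot\|_1)$. Equivalently, it is realized in an $L^1$ space, or it is a nonnegative combination of cut metrics [25]. These semimetrics form a closed convex cone. The cone contains Euclidean metrics, since $|u|=\sqrt{\pi/2}\,\mathbb E|\langle G,u\rangle|$ for a standard Gaussian vector $G$.

**Parts (a) and (b).** Fix $\alpha,\alpha'>0$, and give $\mathbb R^n\times\mathbb R^n$ the norm $\alpha|u|+\alpha'|u'|$. The $2N$ points $(x_i,x_i)$ and $(x_j,\bar x_j)$ form an $\ell_1$ metric $\rho$, with cross distances

$$\rho_{ij}=\alpha|x_i-x_j|+\alpha'|x_i-\bar x_j|>0.$$

Taking $\alpha=\alpha'=1/2$ in (2) proves (a) at curvature $-1$. Taking $\alpha=\frac12\cosh R$ and $\alpha'=\frac12\sinh R$ proves (b), by (1) and the addition formula for $\sinh$.

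At curvature $-1/\lambda^2$ with $\lambda<1$, the distances are $\lambda b(x_i)+\lambda b(x_j)+2\log\rho_{ij}^\lambda$. It remains to recall why $\rho^\lambda$ is an $\ell_1$ metric. Sample each cut set of $\rho$ a Poisson number of times, with mean $t$ times its coefficient. Color each point by the parity of the number of sampled sets containing it. Two points receive different colors with probability $(1-e^{-2t\rho})/2$, so this is an $\ell_1$ metric. Integrating it against $t^{-1-\lambda}\,dt$ gives a positive multiple of $\rho^\lambda$.

**Part (c).** Root the tree. Let $a_i$ be the depth of $x_i$, and let $c_{ij}$ be the depth at which the root paths of $x_i$ and $x_j$ cease to coincide. Attach two new infinite rays at each $x_i$.

Let $U_i$ be the function equal to $\frac12e^{-\text{depth}}$ on the path from the root through $x_i$ and along its first ray, and zero elsewhere. Define $V_i$ using the second ray. With respect to length measure, $\|U_i-V_j\|_{L^1}=e^{-c_{ij}}$. The tree distance is therefore

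$$a_i+a_j-2c_{ij}=a_i+a_j+2\log\|U_i-V_j\|_{L^1}.\qquad∎$$

### B.2 Proof of Theorem 5.3

**Part (a).** Let $c$ have independent standard Cauchy coordinates, and set

$$A_i=e^{a_i/2}\big(\langle c,U_i\rangle,\,1\big),\qquad B_j=e^{b_j/2}\big(1,\,-\langle c,V_j\rangle\big).$$

Then $\langle A_i,B_j\rangle=e^{(a_i+b_j)/2}\langle c,U_i-V_j\rangle$. By stability of the Cauchy law, this is $e^{D_{ij}/2}$ times a standard Cauchy variable.

**Part (b).** Enclose the at most $2N$ distinct points $U_i,V_j$ in a box. For each coordinate, draw cuts from a Poisson process with unit intensity in location and positive time. The first time $\tau_{ij}$ at which a cut separates $U_i$ from $V_j$ is exponential with rate $\|U_i-V_j\|_1$.

The successive partitions of the points form a rooted binary tree with at most $4N$ nodes. Label each internal node by the logarithm of its splitting time. Label all leaves by one number $L$ larger than these labels. Give each edge the difference of its endpoint labels as its length.

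The leaves $u_i,v_j$ corresponding to $U_i,V_j$ satisfy $d_T(u_i,v_j)=2L-2\log\tau_{ij}$. With $r_i=a_i-L$ and $r'_j=b_j-L$, the probability in the statement equals

$$\Pr\big[\tau_{ij}\ge e^{(a_i+b_j-t)/2}\big]=\exp\big(-e^{(D_{ij}-t)/2}\big).\qquad∎$$

## Appendix C. Proofs of Section 6

### C.1 Standard Tools

**(T1) Sign patterns [26, 27].** If $k\ge p$, then $k$ real polynomials of degree at most $r$ in $p$ variables take at most $(8erk/p)^p$ sign patterns in $\{-,0,+\}^k$. Since $320e<2^{10}$, a family of quartic inequalities in $p$ parameters has VC dimension at most $10p$.

**(T2) Contraction [28].** If $|g_s(\theta)-g_s(\theta')|\le|h_s(\theta)-h_s(\theta')|$ for all $s,\theta,\theta'$, then

$$\mathbb E\sup_\theta\sum_s\epsilon_sg_s(\theta)\le\mathbb E\sup_\theta\sum_s\epsilon_sh_s(\theta).$$

**(T3) Weighted VC bound.** If $S\subseteq\{0,1\}^m$ has VC dimension at most $V\ge1$, then

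$$\mathbb E\max_{u\in S}\sum_s\epsilon_sw_su_s\le K\Big(V\sum_sw_s^2\Big)^{1/2}.$$

This is Dudley's entropy bound [28] with Haussler's covering estimate [29] for the measure proportional to $w_s^2$.

**(T4) Max-norm.** The max-norm dominates the absolute value of each entry and is submultiplicative under entrywise products. Its balls are semidefinite representable. On any $m$ entries, its $N\times N$ unit ball has normalized Rademacher complexity at most $K\sqrt{N/m}$ [18]. Every $N\times N$ matrix of the form $\mathbf 1[\alpha_i\le\alpha'_j]$ has max-norm at most $K\log(2N)$ [30].

### C.2 Proof of Theorem 6.1

Put $w_s=\|\phi_s\|_*$. Terms with $w_s=0$ are constant in $D$ and have mean zero, so we discard them.

**Smoothing.** Let $Z,Z'$ be independent copies of the noise in Theorem 5.3(a). Each has density $\frac1{2\pi}\operatorname{sech}(t/2)$. Hence $\Psi(t)=\Pr[t+Z-Z'>0]$ has a continuous positive derivative, and $\psi_0=\min_{[0,1]}\Psi'$ is a positive absolute constant.

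Let $\kappa_s$ be independent random integers with

$$\Pr[\kappa_s=k]=\operatorname{Lip}(\phi_s|_{[k,k+1]})/w_s,$$

and define $\Psi_s(t)=\mathbb E\Psi(t-\kappa_s)$. For $t\in[k,k+1]$, keeping only the term $\kappa_s=k$ gives

$$\Psi_s'(t)\ge\psi_0\operatorname{Lip}(\phi_s|_{[k,k+1]})/w_s.$$

Therefore $|\phi_s(t)-\phi_s(t')|\le(w_s/\psi_0)|\Psi_s(t)-\Psi_s(t')|$ for all $t,t'$. By (T2), it suffices to bound

$$\mathbb E\sup_D\sum_s\epsilon_sw_s\Psi_s(f_s(D)).\tag{5}$$

**Reduction to $8N$ parameters.** Write $q_s=(i_s,j_s,k_s,l_s)$. For fixed $\kappa$, let $S_\kappa\subseteq\{0,1\}^m$ consist of the vectors with coordinates

$$u_s=\mathbf 1\Big[\langle A_{k_s},B_{l_s}\rangle^2>e^{\kappa_s}\langle A'_{i_s},B'_{j_s}\rangle^2\Big],\tag{6}$$

as the $4N$ vectors $A_i,B_i,A'_i,B'_i$ range freely over $\mathbb R^2$. This set does not depend on $D$. By (T1), its VC dimension is at most $80N$.

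Now fix $D$. Draw $(A,B)$ and $(A',B')$ as independent copies of Theorem 5.3(a), independently of $\kappa$. Taking logarithms in (6) shows that

$$\mathbb Eu_s=\Pr[f_s(D)+Z-Z'>\kappa_s]=\Psi_s(f_s(D)).$$

For every sign vector $\epsilon$, it follows that

$$\sum_s\epsilon_sw_s\Psi_s(f_s(D))=\mathbb E\sum_s\epsilon_sw_su_s\le\mathbb E_\kappa\max_{u\in S_\kappa}\sum_s\epsilon_sw_su_s.$$

The right side is independent of $D$. Take the supremum over $D$, average over $\epsilon$, and apply (T3) for each $\kappa$. This bounds (5) by $K(N\sum_sw_s^2)^{1/2}$. ∎

### C.3 Proof of Theorem 6.3

Shattering involves finitely many configurations, so the case $R=\infty$ follows by letting $R$ grow. Assume that $R$ is finite.

**Upper bounds.** Suppose that $m$ triplets are $\gamma$-shattered.

Regard each triplet as an edge joining the two unordered pairs that it compares. A cycle of these edges could be oriented to demand a cyclic chain of strict inequalities. The edges thus form a forest, and $m\le N^2$.

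By (1), the inequality $D_{kl}>D_{ij}$ is equivalent to

$$|x_k-x_l|^2z(x_i)z(x_j)>|x_i-x_j|^2z(x_k)z(x_l).$$

This is quartic in $Nn$ variables, so (T1) gives $m\le10Nn$.

On $[0,2R]$, the function $d\mapsto2\log\sinh(R+d/2)$ has derivative at least $\coth2R\ge1/(2\tanh R)$. By Lemma 5.2(b), arrays in $\mathcal D_N$ shatter the same triplets with margin $\gamma'=\gamma/(2\tanh R)$. Let $\phi(t)$ be $t/\gamma'$ clipped to $[-1,1]$, so that $\|\phi\|_*\le2+2/\gamma'$. With every $\phi_s=\phi$, the left side of Theorem 6.1 equals $m$. Hence $m\le KN(1+1/\gamma')^2$.

**Lower bounds.** Let $1\le k\le\min\{n,N/4\}$. Place $2k$ objects at $w_a^\pm=[R,\pm e_a]$ for $a\le k$. Place each remaining object at $x_i=[R,\xi_i/\sqrt k]$, where $\xi_i\in\{\pm1\}^k$. By (3),

$$\cosh d(x_i,w_a^\pm)=\cosh^2R\mp\xi_{ia}\sinh^2R/\sqrt k.$$

Thus $d(x_i,w_a^-)-d(x_i,w_a^+)=\xi_{ia}\mu$, where

$$\mu=\operatorname{arcosh}\Big(\cosh^2R+\frac{\sinh^2R}{\sqrt k}\Big)-\operatorname{arcosh}\Big(\cosh^2R-\frac{\sinh^2R}{\sqrt k}\Big)\ge\frac{\tanh R}{\sqrt k}.\tag{7}$$

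The inequality uses $\operatorname{arcosh}'\ge1/\sinh2R$ on $(1,\cosh2R]$. When $k=1$, we have $\mu=2R$. The signs $\xi_{ia}$ are unrestricted, so $(N-2k)k\ge Nk/2$ triplets are $\mu$-shattered. Choosing

$$k=\max\big\{1,\ \lfloor\min\{n,N/4,\tanh^2R/\gamma^2\}\rfloor\big\}$$

gives $\mu\ge\gamma$ and proves the hyperbolic lower bound.

In $\mathbb R^n$, the same configuration has squared distances $2R^2(1\mp\xi_{ia}/\sqrt k)$. Its margin is at least $R/\sqrt k$, and it equals $2R$ when $k=1$. The same choice of $k$, with $R$ in place of $\tanh R$, finishes the proof. ∎

### C.4 Proof of Proposition 6.4

We use the four-point definition of $\delta_0$-hyperbolicity:

$$d(x,y)+d(u,w)\le\max\{d(x,u)+d(y,w),\ d(x,w)+d(y,u)\}+2\delta_0.$$

For any metric $\rho$, the metric $d=\delta_0\log_2(1+\rho)$ has this property, an observation going back to [32]. Indeed, $\tilde\rho=1+\rho$ satisfies the triangle inequality. By symmetry, assume that $\tilde\rho(x,u)$ is the smallest of the four cross terms. Then $\tilde\rho(x,y)\le2\tilde\rho(y,u)$ and $\tilde\rho(u,w)\le2\tilde\rho(x,w)$. Multiplying and taking logarithms gives the four-point inequality.

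Take a graph on $N$ vertices with girth at least $g$ and $\Omega(N^{1+1/g})$ edges [31]. Assign each edge to one endpoint, and pair the edges assigned to each vertex. At most $N$ edges remain unpaired, and each pair defines a triplet.

Given labels, keep only the edge of each pair that should be shorter. Let $\rho$ be the resulting shortest-path metric, truncated at $g-1$. A kept edge has $d=\delta_0$. By the girth condition, the endpoints of a discarded edge have $d=\delta_0\log_2g\ge\delta_0+\gamma$. Every labeling is therefore realized with margin $\gamma$. ∎

### C.5 Proof of Theorem 6.5

We use two properties of Definition 4.1.

- We have $\|\phi(\beta\,\cdot)\|_*\le(1+2\beta)\|\phi\|_*$, because a unit interval meets at most $2+1/\beta$ of the intervals $[\beta k,\beta(k+1)]$.
- If $\phi'>0$ and $|(\log\phi')'|\le2$, then $\|\phi\|_*\le e^2\int\phi'$, because on each unit interval $\phi'$ is at most $e^2$ times its average.

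Write $p_s=p_s(D^*)$ and $v_s=p_s(1-p_s)$. Let $P_s^D$ be the Bernoulli law with mean $p_s(D)$, and put $P_s^*=P_s^{D^*}$.

**A deviation bound.** Suppose that $g_s(D,1)-g_s(D,0)$ equals $\phi_s(\beta f_s(D))$ plus a constant independent of $D$. Define

$$\Delta=\sup_{D\in\mathcal M}\sum_s\big(g_s(D,y_s)-\mathbb Eg_s(D,y_s)\big).$$

Each summand equals $(y_s-p_s)(g_s(D,1)-g_s(D,0))$, and the constants contribute zero in expectation. For an independent copy $y'$ of $y$, symmetrization gives

$$\mathbb E\Delta\le\mathbb E\sup_D\sum_s\epsilon_s|y_s-y'_s|\,\phi_s(\beta f_s(D)).$$

Apply Theorem 6.1 conditionally on $y,y'$, and then apply Jensen's inequality. Since $\mathbb E(y_s-y_s')^2=2v_s$, we obtain

$$\mathbb E\Delta\le K(1+\beta)\Big(N\sum_sv_s\|\phi_s\|_*^2\Big)^{1/2}.\tag{8}$$

**Part (a).** Take

$$g_s(D,y)=\log\frac{P_s^D(y)+P_s^*(y)}{2P_s^*(y)}.$$

By concavity, this is at least half the log-likelihood ratio. Hence $\sum_sg_s(\hat D,y_s)\ge-\eta/2$.

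For $a,a'\ge0$, we have $|\sqrt a-\sqrt{(a+a')/2}|\ge|\sqrt a-\sqrt{a'}|/4$. Together with $\mathrm{KL}\ge2h^2$, this gives $\sum_s\mathbb Eg_s(D,y_s)\le-H(D)/8$ for each fixed $D$. Therefore

$$H(\hat D)\le8\Delta+4\eta.$$

Here $\phi_s(t)=\log(\sigma(t)+p_s)-\log(\sigma(-t)+1-p_s)$. The first term has derivative $\sigma'/(\sigma+p_s)$, whose integral is $\log(1+1/p_s)$. The logarithmic derivative of this derivative is $1-2\sigma-\sigma'/(\sigma+p_s)\in[-2,2]$. The second term is symmetric, so $\|\phi_s\|_*\le e^2\log(4/v_s)$.

The function $u\log^2(4/u)$ is concave on $(0,1/4]$, which gives

$$\sum_sv_s\log^2(4/v_s)\le v\log^2(4m/v).$$

Now (8) proves the first inequality of (a). The second follows because $\sqrt u\log(4/u)$ is bounded on $(0,1/4]$.

**Part (b).** Let $\chi(u)=\tanh(\frac14\log u)=(\sqrt u-1)/(\sqrt u+1)$, and define the antisymmetric statistic

$$\Gamma(D,D')=\sum_s\chi\big(P_s^{D'}(y_s)/P_s^D(y_s)\big).$$

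The estimator minimizes $\sup_{D'\in\mathcal M}\Gamma(D,D')$ over $D\in\mathcal M$ to within $\eta$.

Take $g_s(D,y)=\chi(P_s^D(y)/P_s^*(y))$. Since $\chi(u)\le(\sqrt u-1)/2$, we have $\mathbb E\Gamma(D^*,D)\le-H(D)/2$. Thus $\Gamma(D^*,D)\le\Delta-H(D)/2$ for every $D\in\mathcal M$, and

$$\tfrac12H(\hat D)-\Delta\le\Gamma(\hat D,D^*)\le\sup_{D'}\Gamma(D^*,D')+\eta\le\Delta+\eta.$$

Now $\phi_s(t)=\chi(\sigma(t)/p_s)-\chi(\sigma(-t)/(1-p_s))$. The first term has derivative

$$\tfrac14(1-\sigma)\operatorname{sech}^2\big(\tfrac14\log(\sigma/p_s)\big).$$

Its integral is at most $2$, and its logarithmic derivative is at most $\sigma+(1-\sigma)/2\le1$ in absolute value. By symmetry, $\|\phi_s\|_*\le4e^2$, and (8) proves (b).

**Part (c).** Use the configuration of Appendix C.3 with $R=1$ and $k=\lfloor\sqrt{m/N}\rfloor\le k_0$. We have $\mu\le2$. For $k\ge2$, both arguments in (7) are bounded away from $1$. Hence $\mu\asymp k^{-1/2}$ for all $k\ge1$.

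Repeat each of the $(N-2k)k$ triplets $r=\lfloor m/((N-2k)k)\rfloor$ times, so that $k\le r\le8k$. Fill the remaining positions with triplets whose margin is identically zero. Give the signs $\xi_{ia}$ the uniform prior.

Flipping one sign changes the law of the data by Kullback–Leibler divergence $r\mu\tanh(\mu/2)\le K$. Every test of that sign therefore errs with probability at least $1/K$.

Decode each sign by choosing whichever of $\sigma(\pm\mu)$ is nearer in Hellinger distance to the estimated probability. By the triangle inequality, a wrong sign contributes to $H$ at least

$$\tfrac r4\,h^2(\sigma(\mu),\sigma(-\mu))=\tfrac r4\big(1-\operatorname{sech}(\mu/2)\big)\ge1/K.$$

Summing over at least $Nk/2$ signs gives $\mathbb EH\ge\sqrt{Nm}/K$.

In $\mathbb R^n$, take $k=k_0$, rescale the configuration so that $\mu=1$, and ask $m$ distinct triplets once each. The same argument gives $\mathbb EH\ge m/K$. ∎

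### C.6 Proof of Theorem 6.6

By Theorem 5.3(b), $M$ is the expectation of the matrix

$$J_{ij}=\mathbf 1[d_T(u_i,v_j)+r_i+r'_j\le t].$$

It suffices to bound $\|J\|_{\max}$ for each tree.

Start with $T$ at level zero. At each level, delete a centroid from every remaining component. Component sizes at least halve, so no nodes remain after $1+\log_2(4N)$ levels. Let $E^\nu_{ij}$ indicate that $u_i$ and $v_j$ lie in the same remaining component at level $\nu$. Assigning orthonormal vectors to components, and zero to deleted nodes, shows that $\|E^\nu\|_{\max}\le1$.

For a node $u$ present at level $\nu$, let $d_\nu(u)$ be its distance to the centroid of its component. Set $d_\nu(u)=0$ for deleted nodes. For each pair $(i,j)$, exactly one level has $E^\nu_{ij}-E^{\nu+1}_{ij}=1$. At that level, the centroid lies on the path from $u_i$ to $v_j$. Consequently,

$$J_{ij}=\sum_\nu\big(E^\nu_{ij}-E^{\nu+1}_{ij}\big)\,\mathbf 1\big[d_\nu(u_i)+r_i\le t-d_\nu(v_j)-r'_j\big].$$

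By (T4), each summand has max-norm at most $K\log(2N)$. This proves the bound on $M$.

**Part (a).** The function $u\mapsto\exp(-e^{u/2})-e^{-1}$ vanishes at zero and has a continuous negative derivative. Its absolute value is therefore at least $\gamma_1/K$ when $|u|\ge\gamma$.

Subtract $e^{-1}$ from every entry of $M$, and multiply by a suitable $K/\gamma_1$. The resulting matrix $W$ has entries bounded by $K/\gamma_1$ and max-norm at most $\Lambda=K\log^2(2N)/\gamma_1$. It satisfies $\operatorname{sign}(t-D_{ij})W_{ij}\ge1$ whenever $|t-D_{ij}|\ge\gamma$. Factoring $W/\Lambda$ proves (a).

**Part (b).** Minimize the empirical hinge loss over the max-norm ball of radius $\Lambda$. The matrix $W$ has hinge risk at most $(K/\gamma_1)\Pr[y(t-D_{ij})<\gamma]$. By (T4), contraction and bounded differences, empirical and true hinge risks differ uniformly on this ball by at most $K\Lambda\sqrt{(N+\log(1/\delta))/m}$, with probability at least $1-\delta$. The hinge loss dominates the classification error, so taking the infimum over $D$ and $t$ proves (b). ∎

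### C.7 Proof of Theorem 6.7

**Feasibility.** For $\lambda>0$, take

$$Q_c(x)=\lambda\frac{|x-w_c|^2}{z(w_c)}=4\lambda z(x)\sinh^2\frac{d(x,w_c)}2.$$

These quadratics satisfy the cone constraints. The identity

$$\sinh\frac{d+\gamma}2=e^{\gamma/2}\sinh\frac d2+e^{-d/2}\sinh\frac\gamma2$$

gives $Q_c(x_s)>e^{\gamma_1}Q_{y_s}(x_s)$ for $c\ne y_s$. A sufficiently large $\lambda$ therefore satisfies (4).

**Projection.** Every solution can be written as $Q_c(x)=|\alpha_c(x,0)-W_c|^2$, with $\alpha_c=\sqrt{a_c}$ and $W_c\in\mathbb R^{n+1}$. If $a_c>0$, take $W_c=(p_c/\alpha_c,\sqrt{r_c-|p_c|^2/a_c})$. Otherwise $p_c=0$, and we take $W_c=(0,\sqrt{r_c})$.

Let $G$ be a $k\times(n+1)$ matrix with independent $\mathcal N(0,1/k)$ entries, where $k=\lceil K\gamma_1^{-2}\log(Cm)\rceil$. Put $Q_c^G(x)=|\alpha_cG(x,0)-GW_c|^2$. Fix a solution and any $2m$ points. By the chi-squared tail bound, with probability at least $1/2$ all $2mC$ scores are preserved within factors $e^{\pm\gamma_1/4}$.

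Call $(x,y)$ *flagged* if $Q_c^G(x)\le e^{\gamma_1/2}Q_y^G(x)$ for some $c\ne y$. When the scores are preserved, no example satisfying (4) is flagged, and every misclassified example is flagged.

For fixed $G$, the flags on $2m$ examples are determined by at most $2mC$ quadratic polynomials in the $C(k+1)$ variables $(\alpha_c,GW_c)$. By (T1), there are at most $\Pi=(32emC)^{C(k+1)}$ flag patterns. This bound is immediate if there are fewer polynomials than variables.

**Symmetrization.** Let $\varepsilon m\ge8$, and suppose that some solution has error above $\varepsilon$. With probability at least $1/2$, it makes at least $\varepsilon m/2$ errors on an independent sample of size $m$. With conditional probability at least $1/2$ over $G$, some pattern then has no flags on the first sample and at least $\varepsilon m/2$ flags on the second.

For fixed $G$, randomly swapping corresponding examples of the two samples bounds the probability of this last event by $\Pi\,2^{-\varepsilon m/2}$. The probability that some solution has error above $\varepsilon$ is thus at most $4\Pi\,2^{-\varepsilon m/2}$. Solving for $\varepsilon$ gives the upper bound.

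**Lower bound.** Put $R=\max\{1,\gamma\}$ and $k=\max\{1,\lfloor\min\{n,\tanh^2R/\gamma^2\}\rfloor\}$. Take the inputs $[R,e_a]$ for $a\le k$, and the two prototypes $[R,\pm\xi/\sqrt k]$. By (7), varying $\xi\in\{\pm1\}^k$ realizes every binary labeling with margin at least $\gamma$.

Place $\lfloor C/2\rfloor$ copies of this configuration far apart, with distinct labels, and put any unused prototype far from all of them. Then $\lfloor C/2\rfloor k\ge2$ points independently take either of two labels while satisfying (A3). The lower bound for shattered sets [22] gives sample complexity $\Omega(Ck/\varepsilon)$, and $k\asymp\min\{n,\gamma_1^{-2}\}$. ∎
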